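\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{openproblem}{Open Problem}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\YES}{\mathord{\it YES}}
\newcommand{\NO}{\mathord{\it NO}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\Est}{\mbox{\sc Estimate}}
\newcommand{\Dig}{\mbox{\sc Digits}}
\newcommand{\Fin}{\mbox{\sc Fingerprint}}
\newcommand{\Test}{\mbox{\sc Test}}
\newcommand{\SB}{\mbox{\sc ShortBlocks}}
\newcommand{\LB}{\mbox{\sc LongBlocks}}
\newenvironment{proof}{\par\noindent{\bf Proof.}}
  {\hfill\rule{0.5em}{1.5ex}\par\medskip}

\title{Trading Flips for Bits when Deciding the Bias of a Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let Alice have a coin with an unknown bias $p$, let Bob know a real number
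$q \neq p$, and let $\eps=|p-q|$. They want to decide, with error probability
at most $\delta$, which of $p$ and $q$ is larger. We determine how the number
of bits they exchange depends on the number of flips they may make. If
$O(\eps^{-2.01})$ flips have to suffice with probability $1-\delta$, then
$\Theta(\log\log(1/\eps))$ bits are needed. If the \emph{expected} number of
flips has to be polynomial in $1/\eps$, of whatever degree, then
$\Theta(\log(1/\eps))$ bits are needed. More generally, let $k$ players compare
the sum of their biases with a threshold, and let the $L^r$-norm of the number
of flips be $O(\eps^{-a}\log\log(1/\eps))$, where $a\geq2$ and $r>0$. The
optimal leading term for the expected number of bits is then
$(1-2\delta)(k-1)\min\{2r,2/a\}\log(1/\eps)$. We also obtain tight bounds for
superpolynomial numbers of flips.
\end{abstract}

\section{Introduction}
Let $p$ and $q$ be distinct real numbers in $(0,1)$, let $\delta\in(0,1/2)$,
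and put $\eps=|p-q|$ and $d=\lceil\log(1/\eps)\rceil$, where $\log$ has base
$2$. Given $q$ and a coin with bias $p$, the algorithm of da~Silveira and
Smid~\cite{ss} finds out which of the two numbers is larger. It errs with
probability at most $\delta$ and needs no information about $\eps$. Its
$\ell$-th iteration makes $\Theta(4^\ell\log(\ell/\delta))$ flips, and stops if
the fraction of heads is at least $2^{-\ell}$ away from $q$. The expected total
number of flips is $O(4^d\log(d/\delta))$. By a theorem of Farrell~\cite{fa},
the factor $\log d$ cannot be avoided for all $d$; see also Karp and
Kleinberg~\cite{kk}.

In~\cite{ss}, the number $d$ is explained through binary expansions, as the
position of the first digit in which $p$ differs from $q=1/2$. Searching for
the first differing digit is also how two players compare two integers with
little communication. This suggests separating the coin from the threshold:
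Alice gets the coin, Bob gets $q$, and we charge for every bit they exchange.
Neither of them can tell alone when it is time to stop flipping. How many bits
do they need? Two approaches come to mind.
\begin{itemize}
\item Alice sends the digits of $p$ as they become reliable, until Bob sees a
clear disagreement with $q$. This takes $\Theta(d)$ bits.
\item Alice estimates $p$ to $\ell$ digits, for $\ell$ in a geometric sequence.
Each time, a short random fingerprint tells whether her estimate agrees with
$q$. At the first disagreement, they run the Greater-Than protocol of
Nisan~\cite{ni}. This takes $O(\log d)$ bits.
\end{itemize}
The second approach looks far better. However, a fingerprint can miss a
disagreement, and every miss raises the number of flips to a power larger than
one. The guarantee on the \emph{expected} number of flips is lost. We show that
this defect cannot be repaired, and we determine the trade-off between flips
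and bits.

We work in the following more general model. An integer $k\geq2$ and a
threshold $\tau\in(0,k)$ are known to everybody. Player $j$, for
$1\leq j\leq k$, has a coin with an unknown bias $p_j\in(0,1)$. All flips are
independent. We assume that
\[ s=p_1+\cdots+p_k-\tau \]
is non-zero, write $\eps=|s|$, and call $d=\max\{1,\lceil\log(1/\eps)\rceil\}$
the \emph{difficulty} of the instance. The correct answer is $\YES$ if $s<0$,
and $\NO$ if $s>0$.

The players share a random string and a blackboard. These two determine whose
turn it is, or else that the protocol has terminated and what it returns. In
her turn, a player may flip her coin as often as she likes, may use private
randomness, and then writes one bit. A protocol is \emph{$\delta$-correct} if,
on every instance, it returns the correct answer with probability at least
$1-\delta$. Let $N$ be the total number of flips and let $B$ be the number of
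bits, with $B=\infty$ if the protocol does not terminate. We write
$\|N\|_r=(\IE(N^r))^{1/r}$ and
\[ \bits(d)=\sup\{\IE(B):\mbox{the instance has difficulty at most $d$}\}. \]
Hidden constants may depend on $k$, $\tau$, $\delta$, and the protocol, but
never on the instance.

The problem of Alice and Bob is the case $k=2$, $\tau=1$, $p_1=p$, and
$p_2=1-q$. Bob can simulate his coin, so our upper bounds apply to it. So do our
lower bounds, because they allow players $2,\ldots,k$ to know their biases and
count only the flips of player~$1$. We prove the following for
$\delta$-correct protocols.
\begin{enumerate}
\item Let $a\geq2$ and $r>0$. Over all protocols with
$\|N\|_r=O(2^{ad}\log(d/\delta))$, the infimum of $\limsup_d\bits(d)/d$ is
\[ (1-2\delta)(k-1)\min\{2r,\,2/a\} . \]
Digits are optimal for $r>1/a$, and fingerprints are optimal for $r<1/a$.
\item Let $T$ be any function that grows in every step by at least a fixed
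factor larger than $4$, and let $U(d)$ be the smallest $u$ with $T(u)\geq4^d$.
If $\IE(N)=O(T(d))$ is required, then $\Theta(U(d)+\log d)$ bits are necessary
and sufficient. If $U(d)/\log d\to\infty$, the optimal leading term is
$(1-2\delta)(k-1)U(d)$.
\item For every $\gamma>0$, some protocol with $\bits(d)=O(\log d)$ makes
$O(\eps^{-2-\gamma})$ flips with probability at least $1-\delta$. No protocol
with $\bits(d)=O(\log d)$ has $\IE(N)\leq\exp(\eps^{-o(1)})$.
\end{enumerate}

If the players know their biases, this is the problem of comparing a sum of
integers with a threshold, studied by Nisan~\cite{ni} and Viola~\cite{vi}; its
complexity is $\Theta(\log d)$. The closest upper bounds with sampling come
from distributed best-arm identification. Mitra et al.~\cite{mhp} and Faizal et
al.~\cite{icq} send quantized empirical means, and prove high-probability
bounds on the number of bits that grow with $\log(1/\eps)$. Our way of encoding
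an estimate relative to the previous one follows the idea in~\cite{icq}.

The bit lower bounds of Karpov and Zhang~\cite{kz} do not grow with $1/\eps$.
Tao et al.~\cite{tzz} and Tuynman and Degenne~\cite{td} show that nearly
optimal sampling needs $\Omega(d/\log d)$ \emph{rounds}. Counting rounds cannot
give our results, since $O(\log d)$ rounds with long messages suffice whenever
$a>2$. Diddapur and Sawettamalya~\cite{ds} determine the one-way communication
needed to find the majority of a fixed sequence of fair flips; there, nobody
has to decide when to stop. Their lower bound for small error probability, like
ours, starts from the standard fact that short transcripts force collisions.
What we add is to charge each collision according to its distance from the
threshold.

\section{The Protocols}
We first describe the subroutines, and then two protocols that are built from
them. Throughout, we write
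\[ D=d+\lceil\log(4k)\rceil . \]

\subsection{The Subroutines}
Let $\ell\geq1$ be an integer and let $Q\geq1$. In $\Est(\ell,Q)$, every player
$j$ makes $n=\lceil Q4^\ell\rceil$ new flips and computes the fraction
$\hat p_j$ of heads. For $1\leq u\leq\ell$, let $y_j(u)$ and $y(u)$ be integers
nearest to $2^u\hat p_j$ and $2^u\tau$, respectively, and let
\[ Z(u)=y_1(u)+\cdots+y_k(u)-y(u) . \]
We call $u$ \emph{loud} if $|Z(u)|>2k$. The estimate is \emph{good} if
$|\sum_j(\hat p_j-p_j)|<k2^{-\ell}$, and \emph{bad} otherwise.

\begin{lemma}\label{lemEst}
The estimate is bad with probability at most $2e^{-4Q}$. If it is good, the
following hold for $1\leq u\leq\ell$.
\begin{enumerate}
\item If $u$ is loud, then $Z(u)$ has the same sign as $s$.
\item If $u\geq D$, then $u$ is loud. If $u<d$, then $u$ is not loud.
\end{enumerate}
\end{lemma}
\begin{proof}
Hoeffding's inequality~\cite{ho} states that a sum of $m$ independent
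$\{0,1\}$-valued variables deviates from its mean by $x$ or more with
probability at most $2e^{-2x^2/m}$. Take $m=kn$ and $x=kn2^{-\ell}$ to get the
first claim. For a good estimate, we have
$|Z(u)-2^us|<k+(k+1)/2\leq2k$. The remaining claims follow, because
$2^u\eps\geq4k$ for $u\geq D$, because $2^u\eps<1$ for $1\leq u<d$, and because
$Z(u)$ is an integer.
\end{proof}

In $\Dig(u)$, every player $j<k$ publishes $y_j(u)$. Let $y'$ be the number she
published in the previous call, whose argument was $u'\leq u$; initially,
$y'=u'=0$. She writes
\[ y_j(u)=2^{u-u'}(y'+v)+w,\qquad 0\leq w<2^{u-u'} , \]
and sends $w$ in $u-u'$ bits and the integer $v$ in signed unary, using $|v|+2$
bits. Player $k$ now knows $Z(u)$. She announces its sign and whether $u$ is
loud.

\begin{lemma}\label{lemDig}
Let $u_1\leq u_2\leq\cdots$ be fixed. Assume that a protocol calls
$\Dig(u_1),\ldots,\Dig(u_I)$, where $I$ is random, and that the $i$-th call uses
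a new estimate that is independent of the event $I\geq i$. The expected number
of bits in these calls is at most $(k-1)\IE(u_I)+O(\IE(I))$.
\end{lemma}
\begin{proof}
Fix $j<k$, and let $e_i$ be the value of $2^\ell|\hat p_j-p_j|$ in the $i$-th
estimate. Then $\IE(e_i)\leq2^\ell/(2\sqrt n)\leq1/2$. In the first call, we
have $|v|\leq1$. In the $i$-th call, for $i\geq2$, we have
$v=\lfloor2^{u'-u}y_j(u)\rfloor-y'$ and, thus, $|v|\leq2+e_{i-1}+e_i$. Hence,
player $j$ writes at most $u_I+4I+2\sum_{i\leq I}e_i$ bits. By independence,
the last sum has expectation at most $\IE(I)/2$.
\end{proof}

The subroutine $\Fin(\mu)$, for $\mu\in(0,1)$, is a standard linear hash of the
numbers $y_j(\ell)$. Let $b=\lceil\log(20k^2/\mu)\rceil$, and take a new uniform
$\alpha\in[0,1)$ from the shared string. Every player $j<k$ writes the first
$b$ binary digits of the fractional part of $\alpha y_j(\ell)$. From these,
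player $k$ obtains a number $\phi$ that is within $k2^{-b}$ of $\alpha Z(\ell)$
modulo $1$. She raises an \emph{alarm} unless $\phi$ is within $k2^{-b}$ of
$\alpha z$ modulo $1$ for some integer $z$ with $|z|\leq2k$.

\begin{lemma}\label{lemFin}
$\Fin(\mu)$ writes $(k-1)\log(1/\mu)+O(1)$ bits. If $\ell$ is not loud, there is
no alarm. If $\ell$ is loud, there is an alarm with probability at least
$1-\mu$.
\end{lemma}
\begin{proof}
Only the last claim needs an argument. For each of the $4k+1\leq5k$ values of
$z$, the integer $Z(\ell)-z$ is non-zero, so $\alpha(Z(\ell)-z)$ is uniform
modulo $1$. It is within $2k2^{-b}$ of zero with probability at most
$4k2^{-b}$. The claim follows from the union bound.
\end{proof}

\begin{lemma}[Viola~\cite{vi}]\label{lemV}
Let $k$ be fixed, and let each of $k$ players hold an $n$-bit integer. With
shared randomness and error probability $1/100$, they can decide whether the
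sum exceeds a given integer, using $O(\log n)$ bits. With the same resources
and error probability, two players need $\Omega(\log n)$ bits in the worst case
to decide which of their integers is larger.
\end{lemma}

By taking a majority of repetitions, the players can thus \emph{compare}
$Z(\ell)$ with a given integer, with error probability $\mu$, using
$O(\log\ell\cdot\log(1/\mu))$ bits.

Our last subroutine, $\Test(\ell)$ for $\ell\geq2$, is a distributed version of
one iteration of the algorithm in~\cite{ss}. The players run
$\Est(\ell,\ln(\ell/\delta))$ and make two comparisons, each with error
probability $\delta/(4\ell^2)$. They answer $\NO$ if they find that
$Z(\ell)>2k$, and $\YES$ if they find that $Z(\ell)<-2k$. Otherwise, there is no
answer. The test \emph{fails} if the estimate is bad or a comparison errs. By
Lemma~\ref{lemEst}, this has probability at most $\delta/\ell^2$. A test that
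does not fail never gives a wrong answer, and it does give an answer if
$\ell\geq D$. It uses $O(4^\ell\log(\ell/\delta))$ flips and $O(\log^2\ell)$
bits.

\subsection{A Protocol for the Smallest Number of Flips}
The first protocol runs the tests in order, but skips a whole block of them
whenever a cheap check suggests that they would be useless. The check uses
either digits or fingerprints; we call this choice the \emph{mode}.

Fix $r>0$ and $\rho>2r$. For a large constant $\ell_0$ and $i\geq1$, define
\[ m_i=\lfloor\tfrac14\log\log\ell_{i-1}\rfloor,\qquad
   \ell_i=\ell_{i-1}+m_i . \]
Thus $16^{m_i}\leq\log\ell_{i-1}<16^{m_i+1}$. We take $\ell_0$ so large that,
for all $i$, we have $m_i\geq1$ and
\begin{equation}\label{eqStart}
 2\exp(-4^{m_i+1})+\ell_{i-1}^{-2}\leq\tfrac12\cdot2^{-\rho m_i} .
\end{equation}

\begin{quote}
\fbox{\bf Protocol $\SB$}
\begin{tabbing}
{\bf for} $i=1,2,3,\ldots$\\
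{\bf do} \= $\Est(\ell_i,4^{m_i})$;\\
\> in digit mode: $\Dig(\ell_i)$, and raise an alarm if $\ell_i$ is loud;\\
\> in fingerprint mode: $\Fin(\frac12\cdot2^{-\rho m_i})$;\\
\> {\bf if} there is an alarm\\
\> {\bf then} \= {\bf for} $\ell=\ell_{i-1}+1,\ldots,\ell_i$\\
\> \> {\bf do} $\Test(\ell)$; if it answers, return the answer and terminate\\
\> \> {\bf endfor}\\
\> {\bf endif}\\
{\bf endfor}
\end{tabbing}
\end{quote}

\subsection{A Protocol for Larger Numbers of Flips}
The second protocol sends only as many digits as are needed to justify the
flips that it is about to make. The remaining digits are covered by a
fingerprint of constant length.

A function $T$ from the positive integers to the positive reals is an
\emph{$a$-budget} if $T(d+1)\geq2^aT(d)$ for all $d$. Its \emph{digit function}
is
\[ U(\ell)=\min\{u\geq1:T(u)\geq4^\ell\} . \]
For $a\geq2$, this function is non-decreasing and unbounded, and it satisfies
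$U(\ell+1)\leq U(\ell)+1$ and $U(\ell)\leq2\ell/a+O(1)$.

Fix an $a$-budget $T$ with $a>2$, and fix $r>0$ and $\gamma\in(0,1]$. Choose
$Q\geq r+1$ such that $\sum_{\ell\geq1}2e^{-4Q\ell}\leq\delta/2$. Choose an
integer $\ell_1\geq\max\{2/\gamma,(8k)^2\}$ such that
$U(\ell)+\lceil2\log\ell\rceil\leq\ell$ for all $\ell\geq\ell_1$. Define
\begin{eqnarray*}
 \ell_{i+1}&=&\max\{\ell\leq(1+\gamma)\ell_i:
                     U(\ell)\leq U(\ell_i)+\log\ell_i\},\\
 u_i&=&U(\ell_i)+\lceil2\log\ell_i\rceil .
\end{eqnarray*}
Then $\ell_i<\ell_{i+1}\leq2\ell_i$ and $u_i\leq\min\{\ell_i,u_{i+1}\}$.

\begin{quote}
\fbox{\bf Protocol $\LB$}
\begin{tabbing}
{\bf for} $i=1,2,3,\ldots$\\
{\bf do} \= $\Est(\ell_i,Q\ell_i)$;\\
\> $\Dig(u_i)$;\\
\> {\bf if} $u_i$ is loud\\
\> {\bf then} answer according to the sign of $Z(u_i)$ and terminate\\
\> {\bf endif};\\
\> $\Fin(\delta/2)$;\\
\> {\bf if} there is an alarm\\
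\> {\bf then} \= compare $Z(\ell_i)$ with $0$, with error probability
                 $\delta/2$;\\
\> \> answer according to the sign found and terminate\\
\> {\bf endif}\\
{\bf endfor}
\end{tabbing}
\end{quote}

In both protocols, we call the $i$-th pass through the outer loop
\emph{block}~$i$, and we denote the last block that takes place by $I$.

\section{The Analysis of Protocol $\SB$}\label{secSB}

\subsection{The Success Probability}
A wrong answer requires a failing test. This has probability at most
$\sum_{\ell\geq2}\delta/\ell^2<\delta$. It remains to show that the protocol
terminates with probability one.

Let $L$ be the index of the test that answers, with $L=\infty$ if there is
none. Let $D'=\max\{D,\ell_0+1\}$ and $\ell\geq D'$. Consider a block $i$ whose
range $(\ell_{i-1},\ell_i]$ contains an integer $\ell'\in[D',\ell]$, and
condition on this block being reached. If its estimate is good, then $\ell_i$
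is loud, and an alarm is raised except with probability
$\frac12\cdot2^{-\rho m_i}$. After an alarm, $\Test(\ell')$ or an earlier test
answers, except with probability $\ell_{i-1}^{-2}$. By (\ref{eqStart}), the
conditional probability that $L>\ell$ is at most $2^{-\rho m_i}$.

The ranges of these blocks cover $[D',\ell]$. Multiplying the bounds over the
blocks gives $\Pr(L>\ell)\leq2^{-\rho(\ell-D'+1)}$, that is,
\begin{equation}\label{eqTail}
 \Pr(L\geq D'+h)\leq2^{-\rho h}\qquad\mbox{for all integers $h\geq0$.}
\end{equation}
In particular, $L$ is finite with probability one.

\subsection{The Number of Coin Flips}
The estimate at the start of block $i$ takes
\[ k\cdot4^{m_i}4^{\ell_i}=k\cdot16^{m_i}4^{\ell_{i-1}}
   \leq k\cdot4^{\ell_{i-1}}\log\ell_{i-1} \]
flips, and this block takes place only if $\ell_{i-1}<L$. Adding the flips of
the tests, we obtain $N=O(4^L\log(L/\delta))$. By (\ref{eqTail}),
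\[ \IE(N^r)=O\left(\left(4^{D'}\log(D'/\delta)\right)^r\right)\cdot
   \sum_{h\geq0}(h+1)^r\,2^{(2r-\rho)h} . \]
The series converges because $\rho>2r$. Thus,
$\|N\|_r=O(4^d\log(d/\delta))$.

\subsection{The Expected Number of Bits}
Since $m_i\to\infty$, only $o(d)$ blocks start below $D'$. Also,
$\ell_I\leq L+\log L$. Therefore, (\ref{eqTail}) gives $\IE(I)=o(d)$ and
$\IE(\ell_I)\leq d+o(d)$. By Lemmas~\ref{lemDig} and~\ref{lemFin}, the expected
number of bits outside the tests is at most $(k-1)d+o(d)$ in digit mode, and at
most $(k-1)\rho d+o(d)$ in fingerprint mode.

Consider the tests in a block $i$ with $\ell_i<d$. By Lemmas~\ref{lemEst}
and~\ref{lemFin}, they are run only if the first estimate of the block is bad.
Since $\log\ell_i=O(16^{m_i})$, their expected number of bits is at most
\[ 2\exp(-4^{m_i+1})\cdot m_i\cdot O(\log^2\ell_i)=O(1) . \]
These blocks contribute $o(d)$ in total. All other tests that are run have an
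index between $d-\log d$ and $L$. By (\ref{eqTail}), they contribute
$O(\log^3d)$ in expectation. We have proved the following.

\begin{lemma}\label{lemSB}
Protocol $\SB$ is $\delta$-correct and has $\|N\|_r=O(4^d\log(d/\delta))$. It
has $\bits(d)\leq(k-1)d+o(d)$ in digit mode, and
$\bits(d)\leq(k-1)\rho d+o(d)$ in fingerprint mode.
\end{lemma}

\section{The Analysis of Protocol $\LB$}\label{secLB}

\subsection{The Success Probability}
By the choice of $Q$, some estimate is bad with probability at most $\delta/2$.
At most one comparison is made, and it errs with probability at most
$\delta/2$. If neither happens, any answer is correct by Lemmas~\ref{lemEst}
and~\ref{lemFin}.

Let $f$ be the first index with $\ell_f\geq D$. By the same lemmas, every block
$i\geq f$ that is reached terminates the protocol with probability at least
$1-\delta$. Hence,
\begin{equation}\label{eqTail2}
 \Pr(I\geq f+h)\leq\delta^h\leq2^{-h}\qquad\mbox{for all integers $h\geq0$,}
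\end{equation}
and the protocol is $\delta$-correct.

\subsection{The Number of Coin Flips}
The first $i$ blocks make $O(\ell_i4^{\ell_i})$ flips. We have $f=1$ or
$\ell_f\leq(1+\gamma)D$. Thus, by (\ref{eqTail2}),
$N=O(d\,4^{(1+\gamma)d})$ with probability at least $1-\delta$.

For the $r$-th moment, we use the digits instead. Let $g$ be the first index
with $u_g\geq D$. If $g>1$, then
\[ U(\ell_g)\leq U(\ell_{g-1})+\log\ell_{g-1}
   \leq u_{g-1}-\log\ell_{g-1}
   <D-\log\ell_{g-1}\leq d-\tfrac12\log\ell_{g-1} , \]
where the last step uses $\ell_1\geq(8k)^2$. Since $T$ grows by a factor of at
least $4$ in every step, it follows that
\[ 4^{\ell_g}\leq T(U(\ell_g))\leq T(d)/\ell_{g-1}\leq2T(d)/\ell_g . \]
So the first $g$ blocks make $O(T(d))$ flips. This is also true if $g=1$.

For $i\geq g$, block $i+1$ is reached only if the estimate in block $i$ is bad.
Using $\ell_{i+1}\leq2\ell_i$ and $Q\geq r+1$, we get
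\[ \IE(N^r)=O(T(d)^r)+
   O\Big(\sum_{i\geq1}e^{-4Q\ell_i}\big(\ell_i16^{\ell_i}\big)^r\Big)
   =O(T(d)^r) . \]

\subsection{The Expected Number of Bits}
We first bound $f$. By the maximality of $\ell_{i+1}$, every step from $\ell_i$
to $\ell_{i+1}$ satisfies
\[ \ell_{i+1}=\lfloor(1+\gamma)\ell_i\rfloor\geq(1+\gamma/2)\ell_i
   \qquad\mbox{or}\qquad
   U(\ell_{i+1})>U(\ell_i)+\log\ell_i-1 . \]
Below $D$, there are $O(\log d)$ steps of the first kind. A step of the second
kind increases $U(\ell_i)$ by at least $\max\{1,\log U(\ell_i)-1\}$, so there
are $o(U(D))$ of those. Since $U(D)\leq U(d)+O(1)$, we have
$f=O(\log d)+o(U(d))$.

For $h\geq0$, the definitions give $\log\ell_{f+h}=O(h+\log d)$ and
\[ u_{f+h}\leq U(d)+O((h+1)(h+\log d)) . \]
By (\ref{eqTail2}), we obtain $\IE(I)=O(\log d)+o(U(d))$,
$\IE(u_I)\leq U(d)+O(\log d)$, and $\IE(\log\ell_I)=O(\log d)$. The fingerprints
take $O(I)$ bits and the comparison takes $O(\log\ell_I)$ bits. Together with
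Lemma~\ref{lemDig}, this proves the following.

\begin{lemma}\label{lemLB}
Protocol $\LB$ is $\delta$-correct, has $\|N\|_r=O(T(d))$, and has
\[ \bits(d)\leq(k-1+o(1))\,U(d)+O(\log d) . \]
With probability at least $1-\delta$, it makes $O(d\,4^{(1+\gamma)d})$ flips.
\end{lemma}

\section{The Lower Bound}\label{secLow}
In this section, players $2,\ldots,k$ may know their biases, and $N_1$ denotes
the number of flips made by player~$1$. As usual, all strategies are assumed to
be measurable.

On a difficult instance, player $1$ must make many flips. If few bits have been
written, the same transcripts also occur on easy instances, on which that many
flips are unaffordable. The next lemma makes this quantitative.

\begin{lemma}\label{lemLow}
Let $r>0$ and let $T$ be any positive function. Consider a $\delta$-correct
protocol with $\|N_1\|_r\leq T(d)$ on all instances, and define
\[ W(u)=\sum_{j=1}^u2^{u-j}\,T(j)^r . \]
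For every $\eta>0$, there is a constant $K$ with the following property. For all
sufficiently large $d$, all integers $u\geq1$, and all $c\geq0$, some instance
with $s=2^{-d}$ satisfies
\[ \Pr(B\leq c)\leq2\delta+\eta+
   K\left(2^{c-(k-1)u}+\frac{W(u)}{4^{rd}}\right) . \]
\end{lemma}

We prove this in the next two subsections, with the following notation. Let
$h=\frac12\min\{\tau/k,1-\tau/k\}$ and $J=[\tau/k-h,\tau/k+h]$, so that
$J\subseteq[h,1-h]$. For real $\sigma$, define the slice
\[ H_\sigma=\{x\in J^k:x_1+\cdots+x_k=\tau+\sigma\} . \]
We integrate over $H_\sigma$ with respect to $dx_2\cdots dx_k$. Every slice has
volume at most $1$. If $|\sigma|\leq h/2$, the volume is at least $(h/k)^{k-1}$,
because $x_2,\ldots,x_k$ can be chosen freely within $h/(2k)$ of $\tau/k$. We
write $\Pr_x$ for probabilities on the instance $x$. Finally, let
$\eps=2^{-d}\leq h/4$ and
\[ t=\frac{\eta^2h}{8\eps^2} . \]

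\subsection{Terminating after Few Flips}
Let $x\in H_\eps$, and obtain $x'$ from $x$ by decreasing $x_1$ by $2\eps$. The
correct answer is $\NO$ for $x$ and $\YES$ for $x'$. Since
$x_1'\in[h/2,1-h]$, the Kullback--Leibler divergence between the two versions of
one flip of player $1$ is at most
\[ \frac{(2\eps)^2}{x_1'(1-x_1')}\leq\frac{16\eps^2}{h} . \]
By Pinsker's inequality, the two distributions of her first $\lfloor t\rfloor$
flips have total variation distance at most $\eta$. Everything else is
distributed identically. Hence, the probability under $x$ of returning $\NO$
with $N_1\leq t$ is at most $\delta+\eta$. The probability under $x$ of
returning $\YES$ is at most $\delta$. Therefore,
\begin{equation}\label{eqFew}
 {\Pr}_x(B\leq c)\leq2\delta+\eta+{\Pr}_x(B\leq c,\ N_1>t) .
\end{equation}

\subsection{Terminating after Many Flips and Few Bits}
Fix the shared string $R$. The complete transcripts form a prefix-free set, so
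at most $2^c$ of them have length at most $c$. Let $v$ be one of these. Once the
bits of the other players are prescribed by $v$, the behavior of each player
depends only on her own coin and private randomness. Thus,
\[ {\Pr}_x(\mbox{the transcript is $v$ and $N_1>t$}\mid R)
   =f_1(x_1)\cdots f_k(x_k) \]
for functions $f_j:J\to[0,1]$ that depend on $v$ and $R$; the condition $N_1>t$
is part of $f_1$. Extend these functions by zero outside $J$, and define
\[ G_v(\sigma)=\int_{H_\sigma}f_1(x_1)\cdots f_k(x_k)
   =(f_1*\cdots*f_k)(\tau+\sigma) . \]

Let $A$ be the largest of the $k$ numbers $\int f_j$, and let $M$ be the product
of the other $k-1$. The integral of a convolution is the product of the
integrals. Also, we may bound the factor with the largest integral by $1$. This
gives
\[ \int G_v(\sigma)\,d\sigma=AM\qquad\mbox{and}\qquad
   G_v(\sigma)\leq M\quad\mbox{for every $\sigma$.} \]

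Let $\lambda=2^{-u}$. If $A\leq4\lambda$, then $M\leq(4\lambda)^{k-1}$. If
$A>4\lambda$, then $G_v$ cannot be concentrated near zero:
\[ \int_{|\sigma|>\lambda}G_v(\sigma)\,d\sigma\geq AM-2\lambda M
   \geq2\lambda M . \]
In both cases, we have
\begin{equation}\label{eqKey}
 G_v(\eps)\leq M\leq(4\lambda)^{k-1}+
 \frac{1}{2\lambda}\int_{|\sigma|>\lambda}G_v(\sigma)\,d\sigma .
\end{equation}
We sum (\ref{eqKey}) over $v$ and take the expectation over $R$. Since
different transcripts are disjoint events, we obtain
\[ \int_{H_\eps}{\Pr}_x(B\leq c,\ N_1>t)\leq2^c(4\lambda)^{k-1}+
   \frac{1}{2\lambda}\int_{|\sigma|>\lambda}
   \left(\int_{H_\sigma}{\Pr}_x(N_1>t)\right)d\sigma . \]

If the instances in $H_\sigma$ have difficulty $j$, then Markov's inequality
bounds the inner integral by $(T(j)/t)^r$. Only $1\leq j\leq u$ occurs. The set
of $\sigma\in(-k,k)$ that have difficulty $j$ has measure at most $4k2^{-j}$.
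Hence,
\[ \int_{H_\eps}{\Pr}_x(B\leq c,\ N_1>t)\leq
   4^{k-1}2^{c-(k-1)u}+\frac{2k\,W(u)}{t^r} . \]
Recall that $H_\eps$ has volume at least $(h/k)^{k-1}$ and that
$t=\eta^2h4^d/8$. Choosing $x\in H_\eps$ for which the integrand is at most its
average, and applying (\ref{eqFew}), proves Lemma~\ref{lemLow}.

\subsection{A Bound for Any Number of Flips}
\begin{lemma}\label{lemGT}
Every $\delta$-correct protocol has $\bits(d)=\Omega(\log d)$.
\end{lemma}
\begin{proof}
Let $n=d-\lceil\log(2/h)\rceil$, and let two players hold $n$-bit integers $X$
and $Y$. They simulate the protocol on the instance
\[ p_1=\tau/k+X2^{1-d},\qquad p_2=\tau/k-(Y+1/2)2^{1-d},\qquad
   p_j=\tau/k\mbox{ for $j>2$,} \]
where the second one plays the roles of players $2,\ldots,k$. This instance has
difficulty at most $d$, and $s>0$ if and only if $X>Y$. They abort after
$\bits(d)/\xi$ bits, where $\xi=(1-2\delta)/4$. The error probability is then at
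most $\delta+\xi<1/2$, and a constant number of repetitions reduces it to
$1/100$. The claim follows from Lemma~\ref{lemV}.
\end{proof}

\section{The Trade-Offs}
The factor $1-2\delta$ in the upper bounds comes from the following
modification. Let $0<\delta'<\delta$. Using the shared string, run a
$\delta'$-correct protocol with probability $\theta=(1-2\delta)/(1-2\delta')$,
and otherwise return a uniformly random answer at once. The error probability
is at most $\theta\delta'+(1-\theta)/2=\delta$. No flips are added, and the
expected number of bits is multiplied by $\theta$, which tends to $1-2\delta$
as $\delta'\to0$.

In the three theorems below, $k\geq2$, $\tau\in(0,k)$, and $\delta\in(0,1/2)$
are fixed.

\begin{theorem}\label{thm1}
Let $a\geq2$ and $r>0$, and put $\beta=(1-2\delta)(k-1)\min\{2r,2/a\}$.
\begin{enumerate}
\item For every $\eta>0$, there is a $\delta$-correct protocol with
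$\|N\|_r=O(2^{ad}\log(d/\delta))$ and $\bits(d)\leq(\beta+\eta)d+o(d)$.
\item Every $\delta$-correct protocol with $\|N\|_r=O(2^{ad}\log(d/\delta))$
has $\bits(d)\geq\beta d-o(d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, we apply the above modification to one of three protocols.
If $r\leq1/a$, we use $\SB$ in fingerprint mode, with $\rho$ slightly larger
than $2r$. If $r>1/a$ and $a=2$, we use $\SB$ in digit mode. If $r>1/a$ and
$a>2$, we use $\LB$ with $T(d)=2^{ad}$, for which $U(d)=\lceil2d/a\rceil$. The
bounds follow from Lemmas~\ref{lemSB} and~\ref{lemLB}.

For the second claim, let $a'>a$ and $0<\kappa<\min\{2r,2/a'\}$. We apply
Lemma~\ref{lemLow} with $T(j)=O(2^{a'j})$, $u=\lfloor\kappa d\rfloor$, and
$c=(k-1)u-\sqrt d$. We have
\[ W(u)=O\left(u\,2^{u\max\{1,a'r\}}\right)=o(4^{rd}) , \]
because $\kappa\max\{1,a'r\}<2r$. Thus, some instance of difficulty $d$ has
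$\Pr(B>c)\geq1-2\delta-\eta-o(1)$. It follows that
\[ \liminf_{d\to\infty}\bits(d)/d\geq(1-2\delta-\eta)(k-1)\kappa . \]
Now let $\eta\to0$, $a'\to a$, and $\kappa\to\min\{2r,2/a\}$.
\end{proof}

\begin{theorem}\label{thm2}
Let $T$ be an $a$-budget for some $a>2$, and let $U$ be its digit function.
\begin{enumerate}
\item For every $\eta>0$, there is a $\delta$-correct protocol with
$\IE(N)=O(T(d))$ and
\[ \bits(d)\leq\big((1-2\delta)(k-1)+\eta\big)\,U(d)+O(\log d) . \]
\item Every $\delta$-correct protocol with $\IE(N)=O(T(d))$ has
$\bits(d)=\Omega(\log d)$ and
\[ \bits(d)\geq\big((1-2\delta)(k-1)-o(1)\big)\,U(d) . \]
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lemLB} and the above modification. The
bound $\Omega(\log d)$ is Lemma~\ref{lemGT}. For the last bound, we apply
Lemma~\ref{lemLow} with $r=1$. Since $T(j)\leq4^{j-u}T(u)$ for $j\leq u$, we
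have $W(u)=O(T(u))$. For a constant integer $z\geq0$, take $u=U(d)-1-z$ and
$c=(k-1)u-z$. Then $T(u)<4^{d-z}$, so that
\[ \Pr(B\leq c)\leq2\delta+\eta+O(2^{-z}) \]
on some instance of difficulty $d$, with a hidden constant that does not depend
on $z$. For large $z$, this instance needs $(k-1)U(d)-O(1)$ bits with
probability at least $1-2\delta-2\eta$. Since $U(d)\to\infty$ and $\eta$ is
arbitrary, the claim follows.
\end{proof}

For example, the budget $T(d)=2^{d^2+3d}$ gives the leading term
$(1-2\delta)(k-1)\sqrt{2d}$. At the far end of the trade-off, we obtain an
exponential separation between the two usual ways of bounding the number of
flips.

\begin{theorem}\label{thm3}
\begin{enumerate}
\item For every $\gamma>0$, there is a $\delta$-correct protocol with
$\bits(d)=O(\log d)$ that, on every instance, makes $O(2^{(2+\gamma)d})$ flips
with probability at least $1-\delta$. Its expected number of flips is
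$O(\exp(2^{\gamma d}))$.
\item No $\delta$-correct protocol with $\bits(d)=O(\log d)$ has
$\IE(N)=O(\exp(2^{\gamma d}))$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $T_\gamma(d)=8^d\exp(2^{\gamma d})$ is a $3$-budget whose digit
function is $\frac1\gamma\log d+O(1)$. For the first claim, we may assume that
$\gamma\leq1$. We apply Lemma~\ref{lemLB} with $r=1$, with the budget
$T_{\gamma/2}$, and with $\gamma/3$ in place of $\gamma$. For the second claim,
Theorem~\ref{thm2} applied to $T_\gamma$ gives
$\liminf_d\bits(d)/\log d\geq(1-2\delta)(k-1)/\gamma$ for every $\gamma>0$,
which is impossible if $\bits(d)=O(\log d)$.
\end{proof}

\begin{openproblem}
Our fingerprints rely on the fact that $s$ is a sum. Suppose that $k\geq3$
players have to decide the sign of $F(p_1,\ldots,p_k)$, where $F$ is smooth and
has non-zero partial derivatives. For which functions $F$ can additional flips
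reduce the leading term of the number of bits?
\end{openproblem}

\end{document}
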